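\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbb{E}}

\begin{document}
\title{A note on running maxima and the idleness process \\ of a reflected Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short proof of the functional central limit theorem of Mandjes and Spreij for the idleness process of a mean-reverting Ornstein-Uhlenbeck process with one reflecting boundary. The idleness process is the running maximum of a martingale plus a linear drift. One pathwise inequality expressing this fact replaces both the ergodic theory and the growth estimates of the original proof.

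\vspace{3mm}

\noindent {\it Keywords.} Ornstein-Uhlenbeck process $\star$ Skorokhod reflection $\star$ functional central limit theorem
\end{abstract}

\section{Introduction}

Reflected Ornstein-Uhlenbeck processes arise as approximations of queues with impatient customers, see Ward and Glynn \cite{WG1,WG2}. The term that keeps such a process nonnegative corresponds to the idle time of the server. Central limit theorems for boundary terms of this kind were obtained with martingale methods by Zhang and Glynn \cite{ZG}, by Huang, Mandjes and Spreij \cite{HMS} for the Ornstein-Uhlenbeck process between two boundaries, and by Glynn and Wang \cite{GW} for Harris recurrent reflected diffusions. Mandjes and Spreij \cite{MS} proved a functional version for the Ornstein-Uhlenbeck process with one boundary. The purpose of this note is to give a simpler proof of their theorem.

\vspace{3mm}

Let $W$ be a standard Brownian motion on a filtered probability space, and fix $\alpha\in\rr$, $\gamma,\sigma>0$ and $x\geq 0$. We consider the continuous adapted solution $(Y,L)$ of
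\begin{equation}\label{eq:rou}
\dd Y_t=(\alpha-\gamma Y_t)\,\dd t+\sigma\,\dd W_t+\dd L_t,\qquad Y_0=x,\quad L_0=0,
\end{equation}
where $Y\geq 0$, and the {\it idleness process} $L$ is nondecreasing and satisfies
\begin{equation}\label{eq:flat}
\int_0^\infty\one_{\{Y_t>0\}}\,\dd L_t=0.
\end{equation}

Our starting point is the martingale decomposition used in \cite{MS}. What we add is the observation that this decomposition is itself a Skorokhod problem, with a constant negative drift, so that its remainder term is controlled by its own martingale. The same control yields the limit of the quadratic variation. As a result we need no stationarity, recurrence or ergodicity of $Y$, nor even the Markov property.

Section~\ref{sec:prev} recalls the theorem and the ingredients of its original proof. Section~\ref{sec:clt} contains the new proof, followed by the corresponding result for an arbitrary lower or upper boundary.

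\section{The earlier result}\label{sec:prev}

Let $p$ be the probability density on $[0,\infty)$ proportional to $\exp((2\alpha y-\gamma y^2)/\sigma^2)$. (It is the invariant density of $Y$, see \cite{WG2}, but we shall not use this.) Define $h$ by
\[
h(0)=0,\qquad h'(y)=\frac{p(0)}{p(y)}\int_y^\infty p(u)\,\dd u,
\]
and put
\[
q:=\frac{\sigma^2}{2}\,p(0),\qquad \tau^2:=\sigma^2\int_0^\infty h'(y)^2p(y)\,\dd y.
\]
The main result of Mandjes and Spreij \cite[Thm.~3.5]{MS} says that $(L_{nt}-qnt)/(\tau\sqrt n)$, as a process in $t$, converges weakly to a standard Brownian motion. Following \cite{ZG}, they write $L_t-qt$ as a martingale plus the remainder $h(Y_t)-h(x)$. Two things then have to be done.
\begin{enumerate}
\item[(i)] The quadratic variation of the martingale has to be identified asymptotically. In \cite{MS} this is done by quoting the invariant law of $Y$ and the ergodic theorem for diffusions.
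\item[(ii)] The remainder has to be shown to be uniformly negligible. In \cite{MS} Gaussian tail asymptotics give the logarithmic growth of $h$. The maximum of $Y$ is then bounded through the long-run behavior of $\ee L_t$, and the two estimates are combined by Jensen's inequality.
\end{enumerate}
The related result \cite[Thm.~2.1]{GW}, which is not of functional type, relies at the corresponding places on Harris recurrence, stationarity and regeneration.

Below, both (i) and (ii) follow from Lemma~\ref{lemma:max}. The devices involved are classical. Writing a local time as a running maximum is Skorokhod's route to L\'evy's theorem on Brownian local time \cite[Section~VI.2]{RY}. That a strong drift makes a path close to its running maximum is familiar from queueing theory, see Whitt \cite{Whitt}. Handling time averages through a Poisson equation is standard too, and the explicit solution for reflected diffusions can be found in \cite[Section~4]{GW}.

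\section{The limit theorems}\label{sec:clt}

Throughout, $B$ is a standard Brownian motion and $\Rightarrow$ denotes weak convergence in $C[0,\infty)$ with the locally uniform topology. Besides It\^o's formula, Doob's inequality and basic properties of weak convergence, we use only the martingale central limit theorem \cite[Thm.~7.1.4]{EK}, which \cite{MS} uses as well: {\it if $M^n$ are continuous square integrable martingales with $M^n_0=0$, and $\langle M^n\rangle_t\to\tau^2t$ in probability for every $t\geq0$, then $M^n\Rightarrow\tau B$.}

\subsection{Main result}

For a bounded continuous function $f$ on $[0,\infty)$, with supremum norm $\|f\|$, write $\pi(f):=\int_0^\infty f(u)p(u)\,\dd u$ and define $h_f$ and $M^f$ by
\[
h_f(0)=0,\qquad h_f'(y)=\frac{p(0)}{p(y)}\int_y^\infty f(u)p(u)\,\dd u,\qquad M^f_t=\sigma\int_0^th_f'(Y_s)\,\dd W_s.
\]
For $f\equiv1$ we have $h_f=h$, and we then write $M$ for $M^f$.

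\begin{lemma}\label{lemma:ito}
We have $0<h'\leq1$, $|h_f'|\leq\|f\|h'$ and $|h_f|\leq\|f\|h$. Moreover,
\begin{equation}\label{eq:ito}
h_f(Y_t)=h_f(x)+M^f_t-q\int_0^tf(Y_s)\,\dd s+\pi(f)L_t.
\end{equation}
\end{lemma}

\begin{proof}
For $y,u\geq0$,
\[
p(0)\,p(y+u)=p(y)\,p(u)\,e^{-2\gamma yu/\sigma^2}\leq p(y)\,p(u).
\]
Integration over $u$ gives $h'(y)\leq1$. The other bounds are immediate from the definitions. Since $\frac{\sigma^2}{2}p'(y)=(\alpha-\gamma y)p(y)$, the $C^2$ function $h_f$ satisfies
\[
\frac{\sigma^2}{2}h_f''+(\alpha-\gamma y)h_f'=\frac{\sigma^2}{2p}\,(p\,h_f')'=-qf,\qquad h_f'(0)=\pi(f).
\]
In view of \eqref{eq:flat}, equation \eqref{eq:ito} is therefore It\^o's formula for $h_f(Y_t)$.
\end{proof}

In particular $0<\tau^2\leq\sigma^2$, and $M^f$ is a martingale with $\ee(M^f_t)^2\leq\sigma^2\|f\|^2t$. For $f\equiv1$ we get
\begin{equation}\label{eq:sk}
h(Y_t)=h(x)+M_t-qt+L_t.
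\end{equation}
The left hand side is nonnegative, and $L$ increases only when it vanishes. So \eqref{eq:sk} is a Skorokhod problem, whose solution is $L_t=\max_{s\leq t}(qs-M_s-h(x))^+$, see \cite[Lemma~VI.2.1]{RY}. We need only the following consequence, which we prove directly.

\begin{lemma}\label{lemma:max}
Almost surely, for all $t\geq0$,
\[
0\leq h(Y_t)\leq h(x)+\max_{0\leq s\leq t}\big\{M_t-M_s-q(t-s)\big\}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the last zero of $Y$ in $[0,t]$, with $s=0$ if there is none. Then $h(Y_s)\leq h(x)$, because $Y_s\in\{0,x\}$, and $L_t=L_s$ by \eqref{eq:flat}. Hence \eqref{eq:sk} gives $h(Y_t)=h(Y_s)+M_t-M_s-q(t-s)$.
\end{proof}

Every $h_f$ is dominated by a multiple of $h$, so this inequality controls the left hand side of \eqref{eq:ito} for every $f$. This takes the place of the ergodic theorem.

\begin{lemma}\label{lemma:qv}
For all $t\geq0$ we have $q\,\ee|\langle M\rangle_t-\tau^2t|\leq\sigma^2\big(2h(x)+5\sigma\sqrt t\,\big)$.
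\end{lemma}

\begin{proof}
Take $f=\sigma^2(h')^2-\tau^2$. Then $\|f\|\leq\sigma^2$ and $\pi(f)=0$, so \eqref{eq:ito} gives
\[
q\,|\langle M\rangle_t-\tau^2t|=|h_f(x)-h_f(Y_t)+M^f_t|\leq\sigma^2h(x)+\sigma^2h(Y_t)+|M^f_t|.
\]
Here $\ee|M^f_t|\leq\sigma^3\sqrt t$, while Lemma~\ref{lemma:max} and Doob's inequality give $\ee\, h(Y_t)\leq h(x)+2\,\ee\max_{s\leq t}|M_s|\leq h(x)+4\sigma\sqrt t$.
\end{proof}

We now obtain Theorems 3.4 and 3.5 of \cite{MS} together.

\begin{theorem}[Mandjes and Spreij]\label{thm:fclt}
Let $\alpha\in\rr$, $\gamma,\sigma>0$ and $x\geq0$. As $n\to\infty$ through the reals, the processes
\[
L^n_t:=\frac{L_{nt}-qnt}{\tau\sqrt n},\qquad t\geq0,
\]
satisfy $L^n\Rightarrow B$. In particular, $(L_t-qt)/\sqrt t$ converges in distribution to $N(0,\tau^2)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Put $M^n_t:=M_{nt}/\sqrt n$. By Lemma~\ref{lemma:qv}, $\langle M^n\rangle_t\to\tau^2t$ in mean, and hence $M^n\Rightarrow\tau B$. Fix $T>0$, and for $c>0$ define the continuous functional
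\[
D_c(w):=\max_{0\leq s\leq t\leq T}\big\{w_t-w_s-c(t-s)\big\},\qquad w\in C[0,\infty).
\]
Only pairs with $c(t-s)\leq2\max_{[0,T]}|w|$ matter in this maximum, so $D_c(w)\downarrow0$ as $c\uparrow\infty$, by uniform continuity of $w$ on $[0,T]$. By \eqref{eq:sk} and Lemma~\ref{lemma:max},
\begin{equation}\label{eq:rem}
\max_{t\leq T}|\tau L^n_t+M^n_t|=\max_{t\leq T}\frac{|h(Y_{nt})-h(x)|}{\sqrt n}\leq\frac{h(x)}{\sqrt n}+D_{q\sqrt n}(M^n).
\end{equation}
For fixed $c,\varepsilon>0$ we eventually have $q\sqrt n\geq c$, so the portmanteau theorem yields
\[
\limsup_{n\to\infty}\pp\big(D_{q\sqrt n}(M^n)\geq\varepsilon\big)\leq\pp\big(D_c(\tau B)\geq\varepsilon\big).
\]
Letting $c\to\infty$ shows that \eqref{eq:rem} tends to zero in probability. As $T$ is arbitrary, $L^n$ has the same weak limit as $-M^n/\tau$, which is a standard Brownian motion. Evaluation at $t=1$ gives the last assertion.
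\end{proof}

\subsection{Other boundaries}

An affine change of variable, as in \cite[Section~3.2]{MS}, transfers the theorem to reflection at any level $a\in\rr$. Let $\kappa=1$ and $I=[a,\infty)$ for a lower boundary, and $\kappa=-1$ and $I=(-\infty,a]$ for an upper boundary. Consider the $I$-valued solution of
\[
\dd Z_t=(\alpha-\gamma Z_t)\,\dd t+\sigma\,\dd W_t+\kappa\,\dd K_t,\qquad Z_0=z_0\in I,\quad K_0=0,
\]
where $K$ is continuous and nondecreasing, and increases only when $Z_t=a$. Let $p_I$ be the density of the $N(\alpha/\gamma,\sigma^2/(2\gamma))$ distribution conditioned on $I$, and let $G_I(z)$ be the mass that $p_I$ assigns to $\{u\in I:\kappa u\geq\kappa z\}$.

\begin{proposition}
Let $\alpha\in\rr$ and $\gamma,\sigma>0$, and put
\[
q_I:=\frac{\sigma^2}{2}\,p_I(a),\qquad\tau_I^2:=\sigma^2p_I(a)^2\int_I\frac{G_I(z)^2}{p_I(z)}\,\dd z.
\]
Then the processes $K^n_t:=(K_{nt}-q_Int)/(\tau_I\sqrt n)$ satisfy $K^n\Rightarrow B$ as $n\to\infty$.
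\end{proposition}

\begin{proof}
The pair $(\kappa(Z-a),K)$ satisfies \eqref{eq:rou} and \eqref{eq:flat}, with $\alpha$, $W$ and $x$ replaced by $\kappa(\alpha-\gamma a)$, $\kappa W$ and $\kappa(z_0-a)$. For these parameters $p(y)=p_I(a+\kappa y)$ and $\int_y^\infty p(u)\,\dd u=G_I(a+\kappa y)$. Hence $q=q_I$ and $\tau=\tau_I$, and Theorem~\ref{thm:fclt} applies.
\end{proof}

\end{document}
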